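\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionR}{Assumption R}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CoVaR}{\operatorname{CoVaR}_{Y\mid X}}
\newcommand{\hCoVaR}{\widehat{\operatorname{CoVaR}}_{Y\mid X}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{\PP}{\rightarrow}}

\title{A Short Proof of Corrected Limit Theorems\\ for CoVaR under Asymptotic Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional value-at-risk (CoVaR) describes the losses of a financial system when one institution is in distress. Wang, Liu and Li (2026) proposed a semi-parametric estimator of CoVaR for asymptotically independent pairs, and stated that it is consistent and asymptotically normal. We show that both statements are false as printed, and we derive corrected versions from one identity for the logarithm of the estimator. The normalisation has to be changed, and the error in the estimated coefficient of tail dependence has to be kept. The argument needs none of the four original lemmas and no empirical process theory.

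\medskip\noindent\textbf{Key words:} systemic risk; extreme value theory; asymptotic independence.
\end{abstract}

\section{Introduction}

Losses at one financial institution can spread to the system around it. A standard measure of this risk is the CoVaR of \citet{AB}. Let $X$ and $Y$ be the losses of the institution and of the system, and let $\operatorname{VaR}_X(p)$ be the $(1-p)$-quantile of $X$. In the version of \citet{GE}, CoVaR solves
$$
\PP\left(Y\ge \CoVaR(p)\mid X\ge \operatorname{VaR}_X(p)\right)=p .
$$

For small $p$, estimation calls for extreme value theory. \citet{NZZ} treat asymptotically dependent pairs by writing CoVaR as a quantile of $Y$ at an adjusted level. For pairs that are asymptotically independent in the sense of \citet{LT}, \citet{Zh} extrapolates nonparametric estimates from an intermediate level. \citet{WLL}, henceforth WLL, combine the adjusted level with the M-estimator of \citet{LEV}. Let $R_n$ be the ratio of their estimator to the true value. Theorem 1 of WLL asserts that $R_n\pto1$. Their main result, Theorem 2, asserts in the notation recalled below that
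\begin{equation}\label{claim}
\frac{\sqrt{k_1}}{\log(k_2/(np))}\,(R_n-1)\dto\NN\Big(\frac{\lambda_1}{1-\rho},\gamma^2\Big).
\end{equation}

Our aim is a simpler proof. However, \emph{neither theorem can be proved as printed, because both are false}. Two terms are lost in WLL. The proof of their Theorem 2 treats $\log(1/p)$ as negligible against $\log(k_2/(np))$, although it is the larger of the two. Their Lemmas 1 and 4 also replace $p^{2-1/\widehat\eta}$ by $p^{2-1/\eta}$ without accounting for the error. We therefore prove corrected theorems. Our basic expansion holds for all sequences $k_1,k_2,k_3,p$ that WLL allow. We add one regularity condition on the parametric family, Assumption R, which their proof uses without stating it.

The original proof uses four lemmas, an auxiliary adjustment factor, several arguments by contradiction and three imported limit theorems. Ours inverts one equation and substitutes the result into identity (\ref{identity}). It needs two of the three imported theorems. We also prove these two by elementary means, together with the independence of their limits.

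Several ideas are borrowed. Taking logarithms is the classical way to study the quantile estimator of \citet{We}; see Section 4.3 of \citet{dHF}. The exponent $3-1/\eta$ in our normalisation appears in the extrapolation formulas of \citet{Zh}, for different estimators. That ranks have no first-order effect under asymptotic independence is due to \citet{DDFH} and \citet{LEV}. We also use standard arguments of \citet{An} and \citet{PaPo}.

Section \ref{sec2} recalls the estimator and states the theorems. Section \ref{sec3} gives counterexamples to the printed statements, and Section \ref{sec4} contains the proofs.

\section{Main results}\label{sec2}

\subsection{Probabilistic framework}

Let $X$ and $Y$ have continuous distribution functions $F_1$ and $F_2$, and put $U_2=(1/(1-F_2))^{\leftarrow}$. Write $Q$ for the distribution function of $(1-F_1(X),1-F_2(Y))$. Suppose that, for some $\eta\in(1/2,1)$,
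$$
\lim_{t\to0}t^{-1/\eta}Q(tx,ty)=c(x,y),\qquad x,y\ge0 .
$$
The adjustment factor $\eta_p$ of \citet{NZZ} satisfies
\begin{equation}\label{adj}
Q(p,p\eta_p)=p^2,\qquad \CoVaR(p)=U_2\big(1/(p\eta_p)\big).
\end{equation}
The limit $c=c(\cdot,\cdot;\theta_0)$ belongs to a family indexed by $\theta\in\Theta\subset\mathbb R^s$. Each member is non-decreasing in both arguments and homogeneous of order $1/\eta(\theta)$.

\subsection{Estimation}

Let $(X_i,Y_i)$, $i\le n$, be an i.i.d.\ sample, and let $Y_{n,1}\le\dots\le Y_{n,n}$ be the ordered $Y_i$. Take $p=p(n)$, and integers $k_j\to\infty$ with $k_j/n\to0$ for $j=1,2,3$. The estimator of \citet{Hi} is
$$
\widehat\gamma=\frac1{k_1}\sum_{j=1}^{k_1}\log\frac{Y_{n,n-j+1}}{Y_{n,n-k_1}} .
$$
Let $\widehat Q_n(x,y)$ be the proportion of indices $i$ for which $X_i$ is among the $\lfloor k_3x\rfloor$ largest $X$'s and $Y_i$ is among the $\lfloor k_3y\rfloor$ largest $Y$'s. For an integrable $g:[0,1]^2\to\mathbb R^d$, let $(\widehat\theta,\widehat\zeta)$ minimise
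$$
\Big\|\zeta\int g\,c(\cdot\,;\theta)-\int g\,\widehat Q_n\Big\|,\qquad \theta\in\Theta,\ \zeta>0 ,
$$
where the integrals are over $[0,1]^2$. Put $a=2-1/\eta\in(0,1)$ and $\widehat a=2-1/\eta(\widehat\theta)$, and let $\widehat\eta_p^*$ solve $c(1,\widehat\eta_p^*;\widehat\theta)=p^{\widehat a}$. As in WLL, these quantities are taken to exist with probability tending to one. The estimator and its ratio to the target are
$$
\hCoVaR(p)=Y_{n,n-k_2}\Big(\frac{k_2}{np\,\widehat\eta_p^*}\Big)^{\widehat\gamma},\qquad R_n=\frac{\hCoVaR(p)}{\CoVaR(p)} .
$$
Throughout we write
$$
m=n\Big(\frac{k_3}{n}\Big)^{1/\eta},\quad \ell=\log\frac1p,\quad L=\log\frac{k_2}{np},\quad \Lambda=L+a\ell,\quad \delta_n=\frac{\ell}{\sqrt{k_1\wedge m}} .
$$

\subsection{Consistency}

The numbered assumptions are those of WLL, in their order.

\begin{assumption}
There are $\gamma>0$, $\rho<0$ and a function $A(t)\to0$ of eventually constant sign such that $\{U_2(tx)/U_2(t)-x^\gamma\}/A(t)\to x^\gamma(x^\rho-1)/\rho$ as $t\to\infty$, for all $x>0$.
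\end{assumption}
\begin{assumption}
$\sqrt{k_j}A(n/k_j)\to\lambda_j\in\mathbb R$ for $j=1,2$.
\end{assumption}
\begin{assumption}
$L\to\infty$ and $L/\sqrt{k_1}\to0$.
\end{assumption}
\begin{assumption}
As $t\to0$, $t^{-1/\eta}Q(tx,ty)=c(x,y)+O(q_1(t))$ uniformly on bounded sets, where $q_1(t)=o(t^a)$.
\end{assumption}
\begin{assumption}
$m\to\infty$ and $\sqrt m\,q_1(k_3/n)\to0$.
\end{assumption}
\begin{assumption}
The map $\widetilde\Phi(\theta,\zeta)=\zeta\int g\,c(\cdot\,;\theta)-\int g\,c$ is bounded away from zero outside each neighbourhood of $(\theta_0,1)$. It is differentiable at that point, with Jacobian $J$ of rank $s+1$.
\end{assumption}
\begin{assumption}
For each $\theta$, the derivative $c_y(1,y;\theta)$ in $y$ is continuous near $y=0$, and $b(\theta):=c_y(1,0;\theta)>0$.
\end{assumption}

Two readings need comment. WLL print $d=s$, which would make Assumption 6 impossible and their theorems vacuous. We take $d\ge s+1$, as their simulations do. They also state the uniformity in Assumption 4 on a quarter circle, but apply it off that circle. We use bounded sets, as do the proofs of \citet{LEV}. The next condition is not printed in WLL.

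\begin{assumptionR}
(i) The point $\theta_0$ is interior to $\Theta$, and $\eta(\cdot)$ is differentiable there. (ii) As $(y,\theta)\to(0,\theta_0)$, $c(1,y;\theta)/y\to b:=b(\theta_0)$.
When Assumption 8 below is in force, its $O$-term is uniform for $\theta$ near $\theta_0$.
\end{assumptionR}

WLL use (i) when they apply the delta method to $\eta(\widehat\theta)$. They use (ii) when they substitute $\widehat\theta$ into an expansion assumed only for fixed $\theta$. Example 2 shows that (ii) cannot be dropped.

With $z\wedge z'$ denoting the coordinatewise minimum, define $J^+=(J^TJ)^{-1}J^T$ and
$$
\Sigma=\iint g(z)g(z')^Tc(z\wedge z')\,dz\,dz',\qquad v^T=\eta^{-2}\big(\nabla\eta(\theta_0)^T,0\big)J^+,\qquad\sigma^2=v^T\Sigma v .
$$
We call the setting \emph{non-degenerate} if $\sigma>0$ or $k_1=O(m)$.

\begin{theorem}\label{thm1}
Under Assumptions 1 to 7 and R, $R_n\pto1$ if $\delta_n\to0$. In a non-degenerate setting, the condition $\delta_n\to0$ is also necessary.
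\end{theorem}

\subsection{Asymptotic normality}

The two remaining assumptions of WLL give rates for the remainder terms.

\begin{assumption}
For each $\theta$, $c(1,y;\theta)/y=b(\theta)+O(y^{\breve\rho(\theta)})$ as $y\to0$, where $\breve\rho>0$ is continuous at $\theta_0$. The function $b(\cdot)$ is 1-Lipschitz near $\theta_0$, and $\sqrt m\,p^{a\breve\rho(\theta_0)-\varepsilon}\to0$ for some $\varepsilon>0$.
\end{assumption}
\begin{assumption}
$\max\{k_2^{-1/2},\,m^{-1/2},\,q_1(p)/p^a\}=o(L/\sqrt{k_1})$.
\end{assumption}

The correct centring and scale are given by
$$
\mu_n=\frac{\lambda_1}{1-\rho}\,\frac{\Lambda}{\sqrt{k_1}},\qquad \sigma_n^2=\gamma^2\Big(\frac{\Lambda^2}{k_1}+\frac{\sigma^2\ell^2}{m}\Big).
$$

\begin{theorem}\label{thm2}
Under Assumptions 1 to 9 and R,
\begin{equation}\label{expansion}
\log R_n=\Lambda(\widehat\gamma-\gamma)+\gamma\ell(\widehat a-a)+o_\PP(\delta_n).
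\end{equation}
In every non-degenerate setting,
\begin{equation}\label{general}
\frac{\log R_n-\mu_n}{\sigma_n}\dto\NN(0,1).
\end{equation}
In particular, if $k_1/m\to0$, then
\begin{equation}\label{hillcase}
\frac{\sqrt{k_1}}{\log\big(k_2/(np^{3-1/\eta})\big)}\,\log R_n\dto\NN\Big(\frac{\lambda_1}{1-\rho},\gamma^2\Big).
\end{equation}
If $\delta_n\to0$, then $\log R_n$ may be replaced by $R_n-1$ throughout.
\end{theorem}

Relation (\ref{hillcase}) is the direct repair of (\ref{claim}), and (\ref{general}) covers every relative size of $k_1$ and $m$. When $\sigma=0$ and $k_1/m$ is unbounded, we claim only (\ref{expansion}). The printed limit is not recovered in any non-degenerate case.

\begin{corollary}\label{cor}
Under Assumptions 1 to 9 and R, relation (\ref{claim}) fails in every non-degenerate setting.
\end{corollary}

\section{Examples}\label{sec3}

\noindent\textbf{Example 1} (both printed theorems fail). Take the copulas of \citet{CA},
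$$
c(x,y;\theta)=(x\wedge y)(x\vee y)^{1-\theta},\qquad\Theta=[1/4,3/4],\qquad\theta_0=1/2,
$$
and let $Q=c(\cdot,\cdot;\theta_0)$ on $[0,1]^2$. Then $\eta=2/3$, $a=1/2$, $\widehat a=\widehat\theta$ and $q_1=0$. Since $c(1,y;\theta)=y$ for $y\le1$, Assumptions 7 and R hold, and we may take $\breve\rho=1$. Let $U_2(t)=t-1$, so that $\gamma=1$, $\rho=-1$ and $A(t)=1/t$. Let $g$ consist of the indicators of $[0,1]^2$ and $[0,1/2]^2$. Then
$$
\zeta\int g\,c(\cdot\,;\theta)=\frac{\zeta}{4-\theta}\,\big(1,\,2^{\theta-4}\big)^T .
$$
This map has a smooth inverse, so Assumption 6 holds.

Choose $p=1/n$ and $k_3=\lfloor n^{2/3}\rfloor$, so that $m\sim n^{1/2}$. For both choices of $k_1=k_2$ below, all nine assumptions hold with $\lambda_1=\lambda_2=0$ and $\varepsilon=1/8$, and $k_1/m\to0$.
\begin{itemize}
\item If $k_1=k_2=\lfloor n^{1/4}\rfloor$, then $\delta_n\to0$ and $\Lambda/L\to3$. By (\ref{hillcase}), the left side of (\ref{claim}) converges to $\NN(0,9)$, whereas (\ref{claim}) gives $\NN(0,1)$.
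\item If $k_1=k_2=\lfloor\log n\rfloor$, then $\delta_n\to\infty$. By Theorem \ref{thm1}, the estimator is inconsistent.
\end{itemize}

\noindent\textbf{Example 2} (Assumption R(ii) is needed). Keep the distribution, $g$ and $k_3$ of Example 1, and take $k_1=k_2=\lfloor n^{1/4}\rfloor$ and $p=n^{-2}$. For $\theta\ne\theta_0$, add to $c(x,y;\theta)$ the term
$$
\min\{e^{1/\tau}y^{2-\theta},\ x^{1-\theta}y,\ \tau x^{2-\theta}\},\qquad\tau=(\theta-\theta_0)^2 .
$$
This term is homogeneous of order $2-\theta$ and is $O(\tau)$ on $[0,1]^2$, so $\widehat\theta$ and $J$ are unchanged. Assumptions 1 to 9 and R(i) hold, with $b(\theta)=1$, $\breve\rho(\theta)=1-\theta$ and $\varepsilon=1/16$. Also $\delta_n\to0$.

Here $v\neq0$, and $\sigma^2$ is the integral of $\{v_1(1-x)(1-y)+v_2(\frac12-x)_+(\frac12-y)_+\}^2$ under $Q$. As $Q$ has full support, $\sigma>0$. By Lemma \ref{lem1} below, $\sqrt n(\widehat\theta-\theta_0)^2$ has an almost surely positive limit in distribution. At $y=p^{\widehat\theta}/2=n^{-1+o_\PP(1)}$, the modified function therefore satisfies $c(1,y;\widehat\theta)=2y$ with probability tending to one. Thus the modification halves $\widehat\eta_p^*$ and multiplies a consistent estimator by $2^{\widehat\gamma}$. Hence $R_n\pto2$.

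\section{Proofs}\label{sec4}

Put $V_i=1-F_1(X_i)$ and $W_i=1-F_2(Y_i)$, with increasing order statistics $V_{(j)}$ and $W_{(j)}$. Then $Y_{n,n-j+1}=U_2(1/W_{(j)})$ almost surely. The $j$th smallest of $n$ uniform variables has mean $j/(n+1)$ and variance at most $j/(n+1)^2$. So, for $k\in\{k_1,k_2,k_3\}$,
\begin{equation}\label{order}
nW_{(k+1)}/k=1+O_\PP(k^{-1/2}),
\end{equation}
and likewise for $V_{(k+1)}$. For large $n$ we have $0<L<\ell$, so $\Lambda\asymp\ell\to\infty$.

We use one fact about regular variation. By Assumption 1, $f(t)=\log U_2(t)-\gamma\log t$ satisfies $\{f(tx)-f(t)\}/A(t)\to(x^\rho-1)/\rho$. Since $\rho<0$, the limit $f(\infty)$ is finite, $h:=f-f(\infty)\sim A/\rho$, and $|h|$ is regularly varying with index $\rho$ \citep[Theorem B.2.2]{dHF}. For a negative index, $h(tx)/h(t)\to x^\rho$ uniformly in $x\ge1/2$ \citep[Theorem 1.5.2]{BGT}. Hence, as $t\to\infty$,
\begin{equation}\label{rv}
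h(tx)=A(t)\{x^\rho/\rho+o(1)\}\quad\text{uniformly in }x\ge1/2 .
\end{equation}

\subsection{Proofs of the theorems}

The first lemma concerns only the estimators that are plugged in.

\begin{lemma}\label{lem1}
Under Assumptions 1 to 7 and R(i):
\begin{itemize}
\item[(a)] $\sqrt{k_1}(\widehat\gamma-\gamma)\dto\NN(\lambda_1/(1-\rho),\gamma^2)$;
\item[(b)] $\widehat\theta-\theta_0=O_\PP(m^{-1/2})$ and $\sqrt m(\widehat a-a)\dto\NN(0,\sigma^2)$;
\item[(c)] the two convergences hold jointly, with independent limits.
\end{itemize}
\end{lemma}

Part (a) is Theorem 3.2.5 of \citet{dHF}. Part (b) is Theorem 3 of \citet{LEV} with the delta method. WLL import both. They suffice for (\ref{expansion}), (\ref{hillcase}) and the first half of Theorem \ref{thm1}. All three parts are proved in Section \ref{secl}.

Set $D_n=\Lambda(\widehat\gamma-\gamma)+\gamma\ell(\widehat a-a)$, so that $D_n=O_\PP(\delta_n)$. In a non-degenerate setting $\sigma_n\asymp\delta_n$, and the coefficients $\Lambda/(\sqrt{k_1}\sigma_n)$ and $\ell/(\sqrt m\,\sigma_n)$ are bounded. Applying Lemma \ref{lem1} along subsequences on which they converge gives
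\begin{equation}\label{Dn}
(D_n-\mu_n)/\sigma_n\dto\NN(0,1).
\end{equation}
The next lemma carries the whole argument.

\begin{lemma}\label{lem2}
Under Assumptions 1 to 7 and R,
$$
\log R_n=D_n+o_\PP(\delta_n)+r_n,\qquad r_n=o_\PP(1).
$$
If Assumption 8 also holds, then $r_n=O_\PP\big(k_2^{-1/2}+m^{-1/2}+q_1(p)/p^a\big)$.
\end{lemma}

\noindent\textbf{Proof.} We first invert $c$ near zero. Suppose that $\theta_n\to\theta_0$, $y_n>0$ and $u_n:=c(1,y_n;\theta_n)\to0$. By R(ii) and monotonicity, there is $y_0>0$ such that $u_n\ge\frac b2(y_n\wedge y_0)$ for large $n$. So eventually $y_n\le2u_n/b$, and R(ii) gives
\begin{equation}\label{invert}
\log y_n=\log u_n-\log b+o(1).
\end{equation}
Under Assumption 8, the $o(1)$ is $O(\|\theta_n-\theta_0\|+u_n^{\breve\rho(\theta_n)})$. The same statements hold in probability for random sequences.

Since $Q(p,p)/p^2\sim c(1,1)p^{-a}\to\infty$, we have $\eta_p<1$ eventually. Then (\ref{adj}) and Assumption 4 give $c(1,\eta_p)=p^a\{1+O(q_1(p)/p^a)\}$. By definition, $c(1,\widehat\eta_p^*;\widehat\theta)=p^{\widehat a}$, which tends to zero in probability. Apply (\ref{invert}) to both equations and subtract:
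\begin{equation}\label{eta}
\log\eta_p=-a\ell+O(1),\qquad \log\frac{\eta_p}{\widehat\eta_p^*}=(\widehat a-a)\ell+e_n,\qquad e_n=o_\PP(1).
\end{equation}
Under Assumption 8, in both applications $u_n^{\breve\rho(\theta_n)}\le p^{a\breve\rho(\theta_0)-\varepsilon}=o(m^{-1/2})$ with probability tending to one. In that case $e_n=O_\PP(m^{-1/2}+q_1(p)/p^a)$.

Now let $T=1/W_{(k_2+1)}$, so that $Y_{n,n-k_2}=U_2(T)$. Substituting $\log U_2(t)=f(\infty)+\gamma\log t+h(t)$ into the definition of $R_n$ gives the identity
\begin{equation}\label{identity}
\log R_n=(\widehat\gamma-\gamma)\log\frac{k_2}{np\eta_p}+\widehat\gamma\log\frac{\eta_p}{\widehat\eta_p^*}+\Big\{\gamma\log\frac{k_2T}{n}+h(T)-h\Big(\frac1{p\eta_p}\Big)\Big\}.
\end{equation}
Both $T$ and $1/(p\eta_p)$ exceed $n/(2k_2)$ with probability tending to one. So the term in braces is $O_\PP(k_2^{-1/2})$, by (\ref{order}), (\ref{rv}) and Assumption 2. By (\ref{eta}), the other two terms add up to
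$$
(\widehat\gamma-\gamma)\{\Lambda+O(1)\}+\widehat\gamma\{(\widehat a-a)\ell+e_n\}=D_n+o_\PP(\delta_n)+\widehat\gamma e_n .
$$
Take $r_n$ to be the sum of $\widehat\gamma e_n$ and the term in braces in (\ref{identity}). \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{thm1}.} By Lemma \ref{lem2}, $\log R_n=O_\PP(\delta_n)+o_\PP(1)$, which proves sufficiency. Suppose next that the setting is non-degenerate and that $\delta_n$ stays away from zero along a subsequence. There $r_n=o_\PP(\delta_n)$, so (\ref{Dn}) gives (\ref{general}). If also $\log R_n\pto0$, the constants $-\mu_n/\sigma_n$ would converge in distribution to $\NN(0,1)$, which is impossible. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{thm2}.} Since $L/\sqrt{k_1}\le\delta_n$, Assumption 9 gives $r_n=o_\PP(\delta_n)$. This proves (\ref{expansion}), and (\ref{general}) follows from (\ref{Dn}). If $k_1/m\to0$, the last two terms of (\ref{expansion}) are $o_\PP(\Lambda/\sqrt{k_1})$, and Lemma \ref{lem1}(a) gives (\ref{hillcase}). Finally, if $\delta_n\to0$, then $R_n-1=\log R_n+O_\PP(\delta_n^2)$. \hfill$\square$

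\bigskip\noindent\textbf{Proof of Corollary \ref{cor}.} If (\ref{claim}) holds, it also holds with $\log R_n$ in place of $R_n-1$, because $L/\sqrt{k_1}\to0$. By (\ref{general}) and convergence of types, $\sigma_n\sqrt{k_1}/L\to\gamma$. But $\sigma_n\sqrt{k_1}/L\ge\gamma\Lambda/L\ge(1+a)\gamma$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem1}}\label{secl}

We reduce both estimators to sums of independent variables.

\medskip\noindent\textbf{Step 1} (The Hill estimator). Let $k=k_1$ and $S_j=\sum_{i\le j}\log(W_{(j+1)}/W_{(i)})-j$. By the representation of \citet{Re}, $S_j$ is a random walk with centred standard exponential steps. The ratios $\xi_j=W_{(j)}/W_{(k+1)}$, $j\le k$, form an ordered uniform sample. By (\ref{order}) and (\ref{rv}),
$$
\widehat\gamma-\gamma=\frac{\gamma S_k}{k}+A(n/k)\Big\{\frac1k\sum_{j\le k}\frac{\xi_j^{-\rho}-1}{\rho}+o_\PP(1)\Big\},
$$
and the average tends to $1/(1-\rho)$ in probability.

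Put $\psi_i=\{\log(k/(nW_i))-1\}\mathbf 1\{W_i\le k/n\}$. Then $\EE\psi_i=0$, $\EE\psi_i^2=k/n$ and $\EE\psi_i^4=9k/n$. The number $K$ of indices with $W_i\le k/n$ is $k+O_\PP(\sqrt k)$. Since $W_{(K)}\le k/n<W_{(K+1)}$, we have $S_{K-1}-1\le\sum_i\psi_i\le S_K$. Kolmogorov's inequality gives $\max_{|j-k|\le k^{3/4}}|S_j-S_k|=o_\PP(\sqrt k)$. Therefore
\begin{equation}\label{hill}
\sqrt{k_1}(\widehat\gamma-\gamma)=\frac{\gamma}{\sqrt{k_1}}\sum_{i=1}^n\psi_i+\frac{\lambda_1}{1-\rho}+o_\PP(1).
\end{equation}

\noindent\textbf{Step 2} (Removing the ranks). Let $k=k_3$, $t=k/n$ and $Z_i=(V_i,W_i)$. Note that $m/k=t^{1/\eta-1}\to0$. For $z=(x,y)$ put
$$
c_n(z)=\frac nmQ(tz),\qquad\widetilde c_n(z)=\frac1m\sum_{i=1}^n\mathbf 1\{Z_i\le tz\},\qquad\widehat c_n(z)=\frac nm\widehat Q_n(z).
$$
By Assumptions 4 and 5, $c_n=c+o(m^{-1/2})$ uniformly on $[0,2]^2$. By (\ref{order}), the event $B=\{V_{(k+1)}\vee W_{(k+1)}\le2t\}$ has probability tending to one.

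Fix $z\in(0,1]^2$. Let $tx'$ be the $\lfloor kx\rfloor$th smallest of $V_2,\dots,V_n$, with $x'=0$ if $kx<1$. Define $y'$ in the same way from $y$ and $W_2,\dots,W_n$. Then $z'=(x',y')$ is independent of $Z_1$ and lies in $[0,2]^2$ on $B$. Almost surely, the first observation is counted in $\widehat Q_n(z)$ exactly when $Z_1\le tz'$. By exchangeability,
$$
\EE\big[\mathbf 1_B|\widehat c_n(z)-\widetilde c_n(z)|\big]\le\EE\big[c(z\vee z')-c(z\wedge z')\big]+o(m^{-1/2}),
$$
uniformly in $z$. Let $\omega=|x'/x-1|\vee|y'/y-1|$. Since $c$ is monotone and homogeneous of order $1/\eta<2$,
$$
c(z\vee z')-c(z\wedge z')\le\{(1+\omega)^2-(1-\omega)_+^2\}\,c(z)\le(4\omega+\omega^2)\,c(z).
$$
The moments of uniform order statistics give $\EE(x'/x-1)^2\le2\min\{1,1/(kx)\}$, and similarly for $y'$. With $w=x\wedge y$, it follows that $\EE(4\omega+\omega^2)\le12\min\{1,(kw)^{-1/2}\}$. Thus, uniformly in $z$,
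$$
\sqrt m\,\EE\big[\mathbf 1_B|\widehat c_n(z)-\widetilde c_n(z)|\big]\le12\sqrt{\frac{m}{kw}}\;c_n(z)+o(1).
$$
The right side tends to zero for each $z$. It is also uniformly bounded: $mc_n(z)=nQ(tz)\le kw$, so its first term is at most $12\sqrt{c_n(1,1)}$. Dominated convergence gives $\sqrt m\int g\,(\widehat c_n-\widetilde c_n)\pto0$. Hence $\Delta_n:=\int g\,(\widehat c_n-c)$ satisfies
\begin{equation}\label{moment}
\sqrt m\,\Delta_n=\frac1{\sqrt m}\sum_{i=1}^n(G_i-\EE G_i)+o_\PP(1),\qquad G_i=\int g(z)\mathbf 1\{Z_i\le tz\}\,dz .
\end{equation}
The $G_i$ are uniformly bounded and vanish unless $Z_i\in[0,t]^2$, an event of probability $O(m/n)$. In particular, $\Delta_n=O_\PP(m^{-1/2})$.

\medskip\noindent\textbf{Step 3} (The M-estimator). Let $\vartheta_0=(\theta_0,1)$. The pair $\widehat\vartheta=(\widehat\theta,n\widehat\zeta/m)$ minimises $\|\widetilde\Phi-\Delta_n\|$. Comparison with $\vartheta_0$ gives $\|\widetilde\Phi(\widehat\vartheta)\|\le2\|\Delta_n\|$. By Assumption 6, $u=\widehat\vartheta-\vartheta_0$ is first $o_\PP(1)$ and then $O_\PP(m^{-1/2})$. Comparison with $\vartheta_0+J^+\Delta_n$ now gives
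$$
\|Ju-\Delta_n\|\le\|JJ^+\Delta_n-\Delta_n\|+o_\PP(m^{-1/2}).
$$
As $JJ^+$ is the orthogonal projection onto the range of $J$, Pythagoras' theorem yields $\|J(u-J^+\Delta_n)\|^2=o_\PP(1/m)$. So $u=J^+\Delta_n+o_\PP(m^{-1/2})$, and by R(i),
\begin{equation}\label{alin}
\widehat a-a=v^T\Delta_n+o_\PP(m^{-1/2}).
\end{equation}

\noindent\textbf{Step 4} (The joint limit). The vectors $\big(\psi_i/\sqrt{k_1},\,(G_i-\EE G_i)/\sqrt m\big)$ are i.i.d.\ and centred. Their fourth moments sum to $O(1/k_1+1/m)$, so Lyapunov's condition holds. The first component of their sum has variance $1$. The second has covariance matrix
$$
\iint g(z)g(z')^Tc_n(z\wedge z')\,dz\,dz'+O(m/n)\to\Sigma .
$$
For the cross term, put $M=nQ(t,(k_1\wedge k_3)/n)$, so that $M\le k_1$ and $M=O(m)$. The product $\psi_1G_1$ vanishes outside an event of probability $M/n$. By H\"older's inequality, for a constant $C$,
$$
\frac{n\|\EE\psi_1G_1\|}{\sqrt{k_1m}}\le\frac{Cn}{\sqrt{k_1m}}\Big(\frac{k_1}n\Big)^{1/4}\Big(\frac Mn\Big)^{3/4}=C\Big(\frac M{k_1}\Big)^{1/4}\Big(\frac Mm\Big)^{1/2}.
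$$
If $k_1\ge\sqrt{mk_3}$, then $M/k_1=O(\sqrt{m/k_3})$. Otherwise $M/m\le c_n(1,\sqrt{m/k_3})$. Both bounds tend to zero, the second by Assumptions 4 and 7. The cross term therefore vanishes in the limit. The central limit theorem, together with (\ref{hill}), (\ref{moment}) and (\ref{alin}), proves (a), (b) and (c). \hfill$\square$

\end{document}
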